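# A Dichotomy for Parsing with Word-Order Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the linear precedence (LP) constraints that a grammar with word-order domains can use without making parsing intractable. The grammars are lexicalised, each word has a bounded number of dependents, and the domain of a word consists of all its descendants. We treat every repertoire of LP schemata that includes unconstrained domain union. If the repertoire meets one of three explicit conditions, each grammar built from it can be recognised in polynomial time, with no bound on discontinuity. It is then also decidable whether the grammar has a sentence passing a given finite-state filter. Every other such repertoire admits a single grammar for which recognition is NP-complete and the filter problem is undecidable. The positive results persist when precedence between signs is strengthened to immediate precedence.

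**Subject areas:** word order, constraint based grammars, parsing complexity

## 1 Introduction

Linearisation-based HPSG separates the order of words from the tree that relates them. Each sign has a *word-order domain*, and *domain union* allows the domains of different daughters to interleave (Reape, 1994). The interleavings are restricted by statements such as those in (1).

(1) Sign₁ < Sign₂, Dom₁ < Sign₂, Dom₁ < Dom₂

A grammar writer needs to know which combinations of these statements are computationally affordable.

### 1.1 Manandhar's approach

Manandhar (1995) makes such statements primitives of a feature logic. Domains become sets, and consistency is checked by deterministic propagation, so interleavings need not be enumerated.

This deals with the constraints of one analysis. A parser must also find the analysis, and a generator must find one that meets whatever conditions are imposed on the surface string. Two questions remain:

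- Which LP constraints keep recognition polynomial?
- For which LP constraints can one decide whether some sentence satisfies a finite-state surface condition?

For the grammars defined in section 3 we answer both questions, and the answers coincide.

### 1.2 Earlier results on parsing

Barton (1985) and Neuhaus and Bröker (1997) prove NP-completeness for free word order when the grammar is part of the input. Interleaving can also make a fixed language NP-complete. Warmuth and Haussler (1984) show this for iterated shuffle, and Suhre (1999) for a linearisation formalism. The usual remedy is to bound discontinuity (Holan et al., 1998; Suhre, 1999; Kuhlmann, 2013). Becker and Rambow (1994) instead use counters to parse a particular formalism with unbounded scrambling in polynomial time.

These results concern individual formalisms. We give a classification over sets of constraints, in the manner of Schaefer (1978), and know of no earlier one for word-order domains. We borrow counters from Becker and Rambow, a connectivity argument from Esparza (1997), and the use of 3-Partition from Warmuth and Haussler.

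## 2 Outline of the classification

Consider the German clause in (2).

(2) daß er einen Mann laufen sah
  'that he saw a man walk'

Write $h$ for *sah*, $d_1$ for its subject, $d_2$ for *laufen*, and $D_2$ for the words below *laufen*. The precedence part of Manandhar's entry for *sah* can be rendered as (3).

(3) $d_1<d_2,\quad d_2<h,\quad D_2<h$

Another verb might follow its verbal complement, precede an extraposed phrase $d_1$, and leave $D_2$ free:

(4) $d_2<h,\quad h<d_1$

Domain union together with (3) gives only polynomial languages. So does domain union together with (4). With both, there is an NP-complete language.

The reason is that repeated use of (4) builds a connected chain of verbs and leaves one word outstanding for each of them. We call this a *leak*. A leak alone is harmless, since the outstanding words of all chains can be counted together. A domain constraint such as $D_2<h$, however, gives each chain a deadline of its own. The parser must then fit the chains to the deadlines, which is a packing problem.

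We show that there is only one other source of difficulty: the presence of both left and right bounds on domains.

## 3 Grammars with LP constraints

**Syntax**

A *schema* has $m\ge0$ *slots*, each either *compact* or *open*. Its *atoms* are:

- the *sign atoms* $h,d_1,\dots,d_m$;
- a *domain atom* $D_i$ for each open slot $i$.

It carries an acyclic set of *arcs* $\alpha<\beta$ between atoms. The *leaf* is the schema with no slots. The *union schema* $U$ has two open slots and no arcs. A *repertoire* $\Omega$ is a finite or infinite set of schemata containing the leaf and $U$.

An *$\Omega$-grammar* has a start category and finitely many *entries*
$$A\to a\ \sigma(B_1,\dots,B_m).$$
Here $a$ is a letter, $A$ and the $B_i$ are categories, and $\sigma\in\Omega$ has $m$ slots.

**Semantics**

An *analysis* is a finite tree whose nodes, called *words*, are labelled by entries. A word with the entry above has category $A$, letter $a$, and daughters of categories $B_1,\dots,B_m$.

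At a word $v$ with daughters $v_1,\dots,v_m$, each atom denotes a set of words:

- $[h]=\{v\}$.
- If slot $i$ is open, $[d_i]=\{v_i\}$, and $[D_i]$ is the set of proper descendants of $v_i$.
- If slot $i$ is compact, $[d_i]$ is the whole subtree at $v_i$.

An arc $\alpha<\beta$ constrains every word of $[\alpha]$ to precede every word of $[\beta]$. A *linearisation* is a total order of the words that satisfies these constraints and makes $[d_i]$ an interval for each compact slot. This is compaction in the sense of Kathol and Pollard (1995). The language $L(G)$ consists of the strings spelt by linearisations of analyses of the start category.

### 3.1 Restrictions

There are no empty words, and valency is bounded in each grammar. Each word has one domain, which contains all its descendants. The requirement $U\in\Omega$ says that order may be left unspecified. It is needed for our hardness results: without it, a repertoire could force every phrase to be contiguous.

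### 3.2 The dichotomy

The *graph* of a schema is the undirected graph on its atoms with an edge for each arc and an edge between $d_i$ and $D_i$ for each open slot. The latter edges are *ties*. A set of atoms is *connected* if it induces a connected subgraph. A set $J$ is a *prefix* if $\alpha<\beta$ and $\beta\in J$ imply $\alpha\in J$.

A *right leak* of a schema consists of an open slot $i$ and a connected prefix $J$ such that:

- $h,d_i\in J$;
- $J$ omits $D_i$ and at least one other atom.

A *left leak* is a right leak of the schema with all arcs reversed. In the examples, take slot 1 to be compact and slot 2 open. Then (4) has the right leak $J=\{h,d_2\}$. Schema (3) has none, because a prefix containing $h$ contains $D_2$.

A repertoire is *tame* if one of the following holds throughout it.

- **(T1)** No arc involves a domain atom.
- **(T2)** No arc enters a domain atom, and there is no right leak.
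- **(T3)** No arc leaves a domain atom, and there is no left leak.

**Theorem 1 (Dichotomy).** *Let $\Omega$ be a repertoire.*

*(a) If $\Omega$ is tame, then $L(G)$ is in P for every $\Omega$-grammar $G$. Moreover, given $G$ and a finite automaton, it is decidable whether the automaton accepts some string of $L(G)$.*

*(b) If $\Omega$ is not tame, there is an $\Omega$-grammar $G$ such that $L(G)$ is NP-complete and it is undecidable whether a given finite automaton accepts some string of $L(G)$.*

Tameness of a finite repertoire can be tested in polynomial time. To look for a right leak, choose $D_i$ and one other atom, delete everything reachable from either by arcs, and test whether $h$ and $d_i$ survive in one component.

Schemata with only compact slots satisfy all three conditions. They include Gaifman's (1965) projective dependency rules, which generate all context-free languages without the empty string.

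Ignoring slot numbers, there are eight kinds of arc. The theorem classifies all sets of kinds.

**Corollary.** *Let $K$ be a set of kinds of arc. The repertoire of all schemata using only these kinds is tame exactly when $K$ is contained in one of*
$$\{h<d,\ d<h,\ d<d\},\quad\{D<h\},\quad\{h<D\},\quad\{D<d,\ d<d\},\quad\{d<D,\ d<d\}.$$

*Proof.* The first set gives (T1). With $\{D<h\}$, the only neighbour of an open $d_i$ is $D_i$. With $\{D<d,d<d\}$, the atom $h$ is isolated. Both give (T2), and the other two sets are their mirror images.

Conversely, suppose the repertoire is tame and (T1) fails. By symmetry assume (T2). In a schema with three open slots, each of the following arc sets has a right leak at slot 1:
$$\{h<d_1\},\quad\{d_1<h\},\quad\{D_2<h,\ d_2<d_1\},\quad\{D_2<h,\ D_2<d_1\}.$$
Hence $K=\{D<h\}$ or $K\subseteq\{D<d,d<d\}$. ∎

Sections 4 and 5 prove the two parts of Theorem 1. Reversing all arcs reverses the language, so mirror images need no separate treatment.

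## 4 Parsing tame grammars

### 4.1 Reduction to counters

A *net* is a nondeterministic finite automaton with finitely many counters holding tokens. A transition reads a letter or nothing, removes prescribed tokens, which must be present, and then adds prescribed tokens. An accepting run starts and ends with empty counters.

Net languages are effectively closed under intersection with regular languages. Their emptiness is an instance of Petri net reachability, which is decidable (Mayr, 1984). Call a net *small* if no counter ever exceeds twice the number of letters read.

Let $G$ satisfy (T1) or (T2). By splitting categories, assume that each category determines its letter. Then $L(G)$ is a finite union of languages $L_A$, where $L_A$ is generated from category $A$. We form a *flat* grammar in three steps.

1. In each compact slot, replace the category $B$ by a new letter $\langle B\rangle$. The slot now holds a single word.
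2. Wherever the category of an open slot $i$ has a leaf entry, allow the alternative of a compact slot holding its letter. In that alternative, delete $D_i$ and its arcs.
3. Delete the leaf entries.

Every flat entry has at least one slot. Condition (T1) is clearly preserved, and so is (T2). Indeed, a right leak $J$ of a new schema gives a right leak of the old one on adding the deleted domain atoms that had arcs into $J$.

Let $F_A$ be the language of $A$ in the flat grammar. Contracting the maximal compact subtrees of an analysis gives the following description.

(5) $L_A$ consists of the letter of $A$, if $A$ has a leaf entry, and the strings obtained from $F_A$ by replacing each occurrence of a letter $\langle B\rangle$ by a string of $L_B$.

Contraction is legitimate because each such subtree is an interval, and lies inside or outside the denotation of each atom of the remaining words.

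**Lemma 1.** *If small nets for the $F_A$ can be constructed, the conclusions of Theorem 1(a) hold for $G$.*

*Proof.* Given an input of length $n$, determine which substrings belong to which $L_A$, in order of length. Strings of $F_A$ have length at least two, so the substrings substituted in (5) have already been treated. Each test is reachability in a graph whose vertices consist of an input position, a control state, and counter values at most $2n$. An edge for $\langle B\rangle$ skips a substring known to be in $L_B$. The graph has polynomial size.

Given a finite automaton, compute the triples $(p,A,q)$ such that a string of $L_A$ leads from state $p$ to state $q$. Start with the leaf entries. For each triple $(p,B,q)$ found, give the automaton a transition from $p$ to $q$ on $\langle B\rangle$. Add $(p,A,q)$ whenever a string of $F_A$ leads from $p$ to $q$, which is decidable. This process terminates, and by (5) it finds exactly the required triples. ∎

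To construct a net for $F_A$, we add a *root entry* $r_0$. It has one open slot of category $A$, no head atom and no arcs.

### 4.2 Constraints between signs only

Assume (T1). Replace each entry by copies, one for each total order of its sign atoms that respects the arcs. An entry $r$ is then a sequence $\alpha_1,\dots,\alpha_\ell$ of sign atoms.

There is a counter $(r,k)$ for $0<k<\ell$. *Firing* $\alpha_k$ removes a token from $(r,k-1)$ if $k>1$, and adds one to $(r,k)$ if $k<\ell$. A *move* reads a letter $a$ and fires either:

- a compact slot holding $a$; or
- an open slot of a category $B$ with letter $a$, together with the head of an entry for $B$.

All removals in a move precede its additions. Consider runs from empty counters to empty counters that fire the slot of $r_0$ exactly once. The position where it is fired is the *root*.

A *wiring* of a run identifies each removed token with one added earlier to the same counter. It thereby groups the firings into instances of entries. Call $(r,k)$ *rightward* if $h$ is among $\alpha_1,\dots,\alpha_k$, and *leftward* otherwise. Regard a token as an edge, in this direction, between the positions where it is added and removed.

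Within each instance these edges point away from the head. The root therefore has no incoming edge, and every other position has exactly one. The wirings without cycles describe precisely the linearised analyses.

A run also determines a directed graph $H$ that does not depend on the wiring. Its vertices are the positions and the pairs $(s,p)$, where $s$ is a counter and $p$ stands for the gap after position $p$. It has an edge:

- between $p$ and $(s,p)$ if move $p$ adds to $s$;
- between $(s,p-1)$ and $p$ if move $p$ removes from $s$;
- between $(s,p-1)$ and $(s,p)$ if some token stays in $s$ during move $p$.

Each edge has the direction of $s$. The next lemma is an instance of Esparza's (1997) connectivity criterion, and we include a proof.

**Lemma 2.** *A run has a wiring without cycles if and only if every position is reachable from the root in $H$.*

*Proof.* Necessity holds because each token traces a path in $H$.

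For sufficiency, take a wiring with a cycle, and a path in $H$ from the root to a position on that cycle. Call a position *served* if it is reachable from the root in the wiring. Call $(s,p)$ served if a token of $s$ with a served source crosses that gap. We follow the path, rewiring so that the current vertex is served.

An edge leaving a served position leads to a served vertex. Suppose instead that the current vertex is $(s,p)$, served by a token $u\to f$. Some token $u'\to e$ of $s$ crosses the same gap and continues to the next vertex of the path. If $u'$ is served, nothing need be done. Otherwise replace the two tokens by $u\to e$ and $u'\to f$. The position $u$ remains served, so the next vertex is now served.

This exchange creates no cycle. A served position lies on no cycle, so a new cycle cannot use $u\to e$. If it used $u'\to f$, the rest of it would be an old path from $f$ to $u'$, although $f$ was served and $u'$ was not.

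At the end, a position of the chosen cycle is served. The number of cycles has therefore decreased, and we repeat. ∎

The net can check this condition. At each move it guesses some counters in which a token stays, and verifies each guess by removing and returning an extra token. This describes a subgraph of $H$ by a sequence of slices of bounded size. Reachability of all positions is a monadic second-order property of that sequence, so it is effectively regular (Büchi, 1960) and can be checked in the finite control. The net is small, which proves Theorem 1(a) under (T1).

### 4.3 Rules for domains bounded on the right

Assume (T2). The parser must now know when a whole domain has been read. We give a procedure on unbounded structures and then show that it is a net.

The *body* of an entry is the set of its atoms other than $h$. A *part* consists of an entry $r$ and a nonempty prefix of its atoms. Several parts may have the same description. An open slot $i$ of a part is *pending* if the part contains $d_i$ but not $D_i$.

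The parts form a forest. Each pending slot has one *link* down to a part containing $h$, and each part containing $h$ is the lower end of one link. Initially there are no parts.

To *supply* an atom $\alpha$ of an entry $r$:

1. Select zero or more parts of $r$ whose atom sets are the distinct connected components of their union $K$.
2. Require that $K$ omit $\alpha$ and contain every atom with an arc into $\alpha$.
3. Replace the selected parts by one part with atoms $K\cup\{\alpha\}$, which inherits their links.

The new part is *finished* if $\alpha\ne h$ and it contains the whole body. Otherwise it is required to be connected. All parts selected in one rule application must exist beforehand and lie in different trees.

When there is no finished part, the following rules apply.

- **(Compact)** Read $a$, and supply the atom $d_i$ of a compact slot holding $a$.
- **(Open)** Read $a$, and supply the atom $d_i$ of an open slot whose category $B$ has letter $a$. If the slot is now pending, also supply $h$ in an entry for $B$, and link the slot to that part.

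When there is a finished part $P$, one of the following rules must be applied.

- **(Return)** If $P$ contains $h$, it is linked to slot $i$ of some part $Q$. Delete $P$ and the link. Supply $D_i$, with $Q$ among the selected parts.
- **(Attach)** If $P$ omits $h$ and its entry has category $B$, delete $P$. Supply the atom $D_i$ of an open slot of category $B$, selecting no part that contains $d_i$.
- **(Accept)** If the entry of $P$ is $r_0$, accept, provided that the input is exhausted and there is no other part.

These rules preserve the forest and the correspondence between links and pending slots. Note that a part containing $d_i$ and a different part containing $D_i$ can never be selected together, because of the tie.

### 4.4 Soundness, completeness and finiteness

**Theorem 2 (Soundness).** *Every accepted string belongs to $F_A$.*

*Proof.* In an accepting run, every part eventually goes into a finished part. Take the finished parts as nodes. Fill a compact slot with the position read when its $d_i$ was supplied. Fill an open slot with the node deleted when its $D_i$ was supplied, and place that node at the position read when its $d_i$ was supplied.

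Each node other than the last is a daughter of one finished later, so this is a tree. Categories and letters agree, and each position is used once.

If a node contains $h$, that atom was supplied together with the corresponding $d_i$ of its mother. If it omits $h$, it was deleted by (Attach). The observation about ties then shows that the mother's $d_i$ was supplied afterwards.

By induction, all words of $[D_i]$ have been read by the time $D_i$ is supplied. Now consider an arc $\alpha<\beta$ at a node. By (T2), $\beta$ is a sign atom. If it was supplied at this node, its word was read after $\alpha$ had been supplied. Otherwise $\beta=h$, and its word was read after the node was finished. In both cases the arc is satisfied. ∎

**Theorem 3 (Completeness).** *Every string of $F_A$ is accepted.*

*Proof.* Take a linearised analysis and put a node for $r_0$ above it. Read each word in its actual role, and pass each finished node to its actual mother. We maintain that the parts of each unfinished node are the components of the set of atoms supplied to it so far.

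To supply $\alpha$ at a node, select the components adjacent to $\alpha$. If $\alpha$ is the last missing atom of the body, select all components. The resulting part is connected or finished, as required.

Before each letter is read, every domain atom whose words have all been read has been supplied. This follows by induction from the leaves: the daughter's body is nonempty and has been supplied, so the daughter has been finished and deleted. Hence all atoms with arcs into $\alpha$ are present when $\alpha$ is due.

In (Open), the slot becomes pending exactly when the daughter has not been deleted. A finished daughter uses (Return) if its own word has been read, and (Attach) otherwise.

It remains to check that selected parts lie in different trees. Links follow edges of the analysis, with at most one link per edge. A path of links thus projects to a walk in the analysis that repeats no edge. Such a walk cannot return to its starting node. Nor can it join the mother and daughter in (Open), since their edge has no link yet. ∎

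**Theorem 4 (Finiteness).** *The procedure can be carried out by a small net.*

*Proof.* Every part other than the top of its tree contains $h$. Suppose such a part has a pending slot $i$. It is unfinished, so it is a connected prefix that contains $h$ and $d_i$ and omits $D_i$. As there is no right leak, it contains every atom except $D_i$. Call it a *through part*.

A through part has exactly one link below it. It can be selected only by (Return) along that link. It is then the only selected part, becomes finished, and causes (Return) along the link above it. We may therefore delete a through part as soon as it arises and join its two links. This does not change the accepted strings.

Each tree now consists of a top part and at most one further part for each slot. There are finitely many such trees up to isomorphism. Use one counter for each, and keep the tree containing a finished part in the finite control. Each rule replaces boundedly many trees, so it is given by finitely many net transitions. A reading rule increases the number of trees by at most one, and the other rules do not increase it. ∎

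With Lemma 1, this completes the proof of Theorem 1(a).

## 5 Repertoires that are not tame

Let $\Omega$ not be tame. Since (T1) fails, we may assume by symmetry that some arc leaves a domain atom. Since (T2) fails, either some arc enters a domain atom or some schema has a right leak.

### 5.1 Frames and threads

A *context* is a tree of schemata with one unfilled open slot, the *hole*. All compact slots in this section hold leaves, so contiguity is automatic. Let $V$ be the tree consisting of a $U$-node and two leaves.

The *frame* of a schema $\tau$ at an open slot $k$ is a context with root schema $\tau$. Slot $k$ holds a $U$-node whose daughters are the hole and a leaf. The other open slots hold $V$. Every atom of $\tau$ denotes a nonempty set, and any tree put in the hole lies within $[D_k]$.

List the atoms of $\tau$ in an order that respects the arcs, and replace each atom by its words. Keep the hole together and put its sister leaf after it. This gives sequences $W^-$ and $W^+$, the latter nonempty, such that $W^-zW^+$ is a linearisation whenever $z$ linearises the tree in the hole.

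Fix a frame for which an arc leaves $D_k$, and call it the *outer frame*. It has a word $y$ in $W^+$ that is constrained to follow everything in the hole.

Given a context $C$, a *thread* of length $m\ge1$ is a tree $C_1[C_2[\cdots C_m[e]\cdots]]$, where the $C_t$ are copies of $C$ and $e$ is a leaf.

**Lemma 3.** *There is a context $C$, divided into left and right words, with at least one right word and a distinguished left word $j$, that has the following properties. In a thread, write $j_t$ for the copy of $j$ in $C_t$, put $j_{m+1}=e$, and call these words the joints.*

1. *There is a possibly empty sequence $x_1,\dots,x_k$ of other left words such that, in every copy $C_t$, consecutive members of $j_t,x_1,\dots,x_k,j_{t+1}$ are related by a constraint. Each of these constraints has the same direction in all copies.*
2. *Every thread has a linearisation $\lambda\rho_m\cdots\rho_1$. Here $\lambda$ lists $e$ and the left words, and $\rho_t$ lists the right words of $C_t$ in a fixed order.*
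3. *If words are named by their originals in $C$, with separate names for $j_1$ and $e$, then $\lambda$ reads $uv^{m-1}u'$ for fixed strings $u,v,u'$.*

*Proof.* Suppose first that some schema has an arc $\alpha<D_i$. Let $C$ be its frame at slot $i$, with left words $W^-$ and right words $W^+$. Choose $j\in[\alpha]$. Then $j_t$ is constrained to precede $j_{t+1}$. Nesting the linearisation of the frame gives the other two properties.

Suppose now that no arc enters a domain atom. Let $(i,J)$ be a right leak of a schema $\sigma$. Choose a minimal set $\Theta$ of ties within $J$ which, together with the arcs, connects $J$.

Let $V'$ have root schema $\sigma$ and $V$ in every open slot. It has a linearisation, since $\sigma$ is acyclic. Some arc of $\sigma$ involves $h$, so a constraint relates the root of $V'$ to one of its descendants.

The context $C$ has root schema $\sigma$ and its hole at slot $i$. Another open slot holds $V'$ if its tie is in $\Theta$, and $V$ otherwise. The word $j$ is the root, and $d_i$ denotes the next joint. The left words are those of $C$ denoted by atoms of $J$. Since $J$ omits an atom other than $D_i$, there is a right word.

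For property 1, take a simple path from $h$ to $d_i$ in $J$, using arcs and ties of $\Theta$. Represent each domain atom on it by one of its words. If its tie is in $\Theta$, choose a word related to the root of that copy of $V'$.

Next consider the constraints on the words of $C$ and the next joint. We claim that they are acyclic. The arcs at the root of $C$ give no cycle by themselves, and neither do the constraints inside the copies of $V'$. A simple cycle would therefore use both kinds, and would visit $[D_l]$ for some tie in $\Theta$.

The cycle can enter $[D_l]$ only from the word $d_l$. It must leave by an arc of the root schema, as it would otherwise be a cycle of $V'$. The rest of the cycle gives a walk from $D_l$ to $d_l$ along arcs and other ties of $\Theta$. Traced backwards from $d_l$, this walk stays in the prefix $J$. That contradicts the minimality of $\Theta$.

No constraint leads from a right word to a left word or to the next joint, because $J$ is a prefix and each copy of $V'$ is entirely left. There is thus a satisfying order in which the right words come last. Suppose that its initial portion is $X\,j\,Y\,j'\,Z$, where $j'$ is the next joint. Put
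$$\lambda=(X_1j_1Y_1)(X_2j_2Z_1Y_2)\cdots(X_mj_mZ_{m-1}Y_m)\,e\,Z_m .$$
If $j'$ precedes $j$, apply this construction to the reversed portion and reverse the result. Property 3 holds in either case.

The order $\lambda\rho_m\cdots\rho_1$ agrees with the chosen order on each $C_t\cup\{j_{t+1}\}$. The only remaining constraints come from arcs $D_i<\beta$. Such a $\beta$ lies outside $J$, so its word is in $\rho_t$ and follows all deeper words. This proves property 2. ∎

### 5.2 The grammar

Give each copy $C_t$ in a thread a colour $\kappa_t\in\{1,2\}$, and put $\kappa_0=\kappa_{m+1}=0$. The joint $j_t$ has letter $(j,\kappa_{t-1},\kappa_t)$. Any other word $x$ of $C_t$ has letter $(x,\kappa_t)$.

The *left string* of a coloured thread is the string spelt by $\lambda$, and the letters of left strings are *left letters*. For a thread entirely of colour $\kappa$, the left string has the form $u_\kappa v_\kappa^{m-1}u'_\kappa$. Let $R_\kappa$ be the string spelt by $\rho_t$ when $\kappa_t=\kappa$.

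The grammar $G$ has a category $T$ that derives two kinds of tree.

- A *framed thread* is a coloured thread inside the outer frame. The frame words have distinct new letters, marked with the first colour $\kappa$ of the thread. They spell $W^-_\kappa$ and $W^+_\kappa$.
- A *marker* of colour $\kappa$ is a leaf inside the outer frame, again with distinct new letters marked with $\kappa$. Write its linearisation as $O_\kappa O'_\kappa$, where $O_\kappa$ ends with that leaf. The word $y$ in $O'_\kappa$ must follow the leaf.

Finitely many categories suffice, since they need only record a place in a context and the colours involved. The start category $S$ has the entry $S\to\#\ U(T,S)$ and a leaf entry with letter $\#$. Consequently:

(6) Any interleaving of linearisations of $N$ framed threads and markers, preceded by $\#^{N+1}$, is in $L(G)$.

We shall use the following observation about positions in a string.

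(7) Let $f:X\to Y$ be a bijection with $x<f(x)$ for all $x$. If an initial segment contains equally many positions of $X$ and $Y$, it contains $x$ exactly when it contains $f(x)$.

Indeed, $f^{-1}$ injects the positions of $Y$ in the segment into those of $X$, so it is onto.

**Lemma 4.** *Suppose a sentence is divided into segments, and in each segment the left letters, if any, spell the left string of one coloured thread. Then in every analysis of the sentence, the threads correspond one-to-one to the segments containing left letters. Each thread has all its joints in its segment, and has as many copies of each colour as the left string there indicates.*

*Proof.* Fix a colour and one of the constraints in Lemma 3(1). Over all copies of that colour, the constraint gives a bijection between two sets of positions. Both sets are determined by the letters, and each segment contains equally many positions of each. By (7), no such constraint crosses a segment boundary.

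All joints of a thread therefore lie in one segment. Each segment with left letters contains exactly one first joint, recognisable by $\kappa_0=0$. All its joints thus belong to one thread, and their letters determine the number of copies of each colour. ∎

### 5.3 NP-completeness

**Theorem 5.** *$L(G)$ is NP-complete.*

*Proof.* An analysis has one node per letter, so $L(G)$ is in NP.

We reduce from 3-Partition. The input consists of integers $0<s_t<M$ for $1\le t\le3q$, with sum $qM$. The question is whether they can be divided into triples of sum $M$. This is NP-complete even when the numbers are written in unary (Garey and Johnson, 1979).

Let $\lambda_t$ be the left string of the thread with colour sequence $1^{s_t}2^{M-s_t}$. Form the string
$$\#^{3q+1}\,(W_1^-)^{3q}\ \lambda_1\cdots\lambda_{3q}\ \bigl(R_2^{2M}R_1^{M}(W_1^+)^3\bigr)^q .$$
Call its last $q$ factors *bins*.

The $t$-th framed thread has the linearisation $W_1^-\lambda_tR_2^{M-s_t}R_1^{s_t}W_1^+$. For a triple of sum $M$, the portions after $\lambda_t$ interleave to form one bin. So if a partition exists, the string is in $L(G)$ by (6).

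Conversely, take an analysis of the string. By Lemma 4 it has $3q$ threads of length $M$, the $t$-th having $s_t$ copies of colour 1. Fix a right word $c$ of $C$.

Exactly $3p$ threads have their word $y$ in the first $p$ bins. Their $3pM$ copies of $c$ precede these words, and so lie in the same $p$ bins. Those bins contain exactly $3pM$ copies of $c$, of which $pM$ have colour 1. The numbers $s_t$ of these threads therefore sum to $pM$. As this holds for every $p$, the three threads whose word $y$ lies in any one bin have sum $M$. ∎

### 5.4 Undecidability

**Theorem 6.** *It is undecidable whether a given finite automaton accepts a string of $L(G)$.*

*Proof.* Halting is undecidable for two-counter machines started with empty counters (Minsky, 1967). Encode counter values $x,z$ by $m=2^x3^z$. Each transition then tests $m$ modulo 6 and replaces $m=\nu k$ by $\mu k$, where $(\mu,\nu)$ is one of $(1,1),(2,1),(3,1),(1,2),(1,3)$.

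Let $\gamma_t$ be 1 for odd $t$ and 2 for even $t$. Our automaton accepts strings of the form
$$\#^*\ \{W_1^-,W_2^-\}^*\ Z_0Z_1\cdots Z_N\qquad(N\ge1).$$
To describe the segments, put $P_\kappa=v_\kappa O_\kappa$ and $Q_\kappa=R_\kappa O'_\kappa$.

- $Z_0=u_1O_1u'_1$. Put $m_1=1$.
- For $0<t<N$, the automaton chooses a machine transition. With $\kappa=\gamma_t$ and $\kappa'=\gamma_{t+1}$, it requires
$$Z_t=u_{\kappa'}O_{\kappa'}P_{\kappa'}^{\mu-1}Q_\kappa^{\nu}\ \bigl(P_{\kappa'}^{\mu}Q_\kappa^{\nu}\bigr)^{k-1}\ u'_{\kappa'}W_\kappa^+$$
for some $k\ge1$ such that $\nu k$ passes the test. Put $n_t=\nu k$ and $m_{t+1}=\mu k$.
- $Z_N=Q_{\gamma_N}^{n_N}W_{\gamma_N}^+$ for some $n_N\ge1$.

The chosen transitions must form a path from the initial state to the halting state. All these conditions are regular.

The segment $Z_{t-1}$ contains the left string of a thread of length $m_t$ and colour $\gamma_t$, together with $m_t$ copies of $O_{\gamma_t}$. The segment $Z_t$ contains $n_t$ copies each of $R_{\gamma_t}$ and $O'_{\gamma_t}$. A halting computation gives such a string with $n_t=m_t$ for all $t$. With suitable numbers of initial symbols, this string is in $L(G)$ by (6).

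Conversely, suppose an accepted string has an analysis. By Lemma 4, its threads have lengths $m_1,\dots,m_N$ and colours $\gamma_1,\dots,\gamma_N$. Fix $t$ and consider the string up to the end of $Z_t$. In the sums below, $s$ ranges over the indices $s\le t$ with $\gamma_s=\gamma_t$.

For threads of colour $\gamma_t$, this initial segment contains equally many first joints and frame words $y$. By (7), each such thread whose first joint is in the segment has its word $y$ there too, and hence all its right words. This gives $\sum m_s\le\sum n_s$.

Each marker has its distinguished leaf before its word $y$. Counting the markers of colour $\gamma_t$ gives $\sum n_s\le\sum m_s$.

The two sums are equal for every $t$, so $n_t=m_t$ throughout. The string therefore describes a halting computation. ∎

This completes the proof of Theorem 1.

## 6 Handling immediate precedence

Manandhar points out that immediate precedence is difficult to combine with a semantics in which models are strings. For tame grammars it can be added without loss. Call an arc $\alpha<\beta$ between sign atoms *immediate* if the last word of $[\alpha]$ is required to be adjacent to the first word of $[\beta]$.

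**Theorem 7.** *Theorem 1(a) remains true when entries may declare any of their arcs between sign atoms to be immediate.*

*Proof.* In the flat grammar every sign atom denotes one position. Annotate each letter with the roles it plays, a role being an entry together with one of its sign atoms. A position has at most two roles. After categories are refined to record them, the annotated strings are generated by a flat grammar with the same schemata. Treating immediate arcs as ordinary ones, we obtain a small net from section 4.

For an immediate arc $\alpha<\beta$ of an entry, let $X$ and $Y$ be the positions with these two roles. Impose the regular condition $Y=\{x+1:x\in X\}$, which is clearly necessary.

It is also sufficient. Any analysis gives a bijection $f:X\to Y$ with $f(x)\ge x+1$. Since $\sum_{x\in X}f(x)=\sum_{x\in X}(x+1)$, we have $f(x)=x+1$ for every $x$.

Intersect the net with these conditions and erase the annotations. The result is small, so Lemma 1 applies. ∎

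## 7 Conclusions

For lexicalised grammars with bounded valency, one fully inherited domain per word and unconstrained domain union, the cost of a repertoire of LP constraints can be read off its schemata. Constraints between signs alone are tractable. Domains may also be bounded on one side, provided that no schema leaks to that side. In every other case some fixed grammar has an NP-complete language and an undecidable filter problem. The boundary for the filter problem depends on no assumption from complexity theory.

The degree of our polynomial bound depends on the grammar, and we make no claim about practical running time. The classification does not cover several domains per sign, domains that omit some descendants, empty words, or repertoires without the union schema. The first two would be needed for a full treatment of topological fields and extraposition.
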